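# ON THE STAR FOREST POLYTOPE FOR CACTI

Claude

*Autonomous unpublished manuscript*

**Abstract.** The star forest polytope $SFP(G)$ is the convex hull of the incidence vectors of the star forests of a graph $G$. Aider, Aoudia, Baïou, Mahjoub and Nguyen [*RAIRO-Oper. Res.* **53** (2019) 1763–1773] described it for trees and for cycles, and left the case of cacti open. We settle this case in the space of the edge variables. We introduce tiling inequalities, which are assembled from four explicit kinds of local pieces. For every cactus with $m$ edges, the nonnegativity inequalities and the tiling inequalities with right-hand side $2^{O(m)}$ describe $SFP(G)$, and they give an integral min–max theorem for maximum weight star forests. If every edge on a cycle of the cactus has an end-node of degree two, as in trees and cycles, a subfamily with bounded coefficients suffices and is totally dual integral. For general cacti no such bound holds: every list of positive integers occurs among the coprime coefficients of a facet of some cactus whose size is linear in the binary length of the list.

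**Mathematics Subject Classification.** 90C27, 90C57, 05C69.

**Keywords.** Polyhedral combinatorics, star forest, cactus, facet, total dual integrality.

## 1. Introduction

Let $G=(V,E)$ be a simple graph with $n$ nodes and $m\ge 1$ edges. A *star forest* is a set of edges whose connected components are stars. Given nonnegative edge weights, the *Maximum Weight spanning Star Forest Problem* (MWSFP) asks for a heaviest star forest, uncovered nodes being regarded as trivial stars. We write $SFP(G)$ for the convex hull of the incidence vectors of the star forests. A *cactus* is a connected graph in which each edge lies on at most one cycle, so that its blocks are bridges and cycles.

The MWSFP was introduced by Nguyen *et al.* [9]. It is NP-hard, since the largest size of a star forest is $n$ minus the domination number. On cacti it can be solved in linear time [10]. Its polyhedral study is due to Aider *et al.* [1] (see also [2]). An *M-tree* is obtained from a tree with $k$ nodes by attaching one pendant edge to each node, and a star forest uses at most $k$ of its edges. It is proved in [1] that these *M-tree inequalities* and nonnegativity describe $SFP(G)$ when $G$ is a tree. A description for cycles is derived there from the results of Bouchakour *et al.* [6] on the dominating set polytope, and the extension to cacti is proposed as an open problem. We know of no later description for cacti, or even for graphs with one cycle.

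The closest related work uses additional variables. Baïou and Barahona [3, 4] study the facility location polytope, which has arc and node variables. They decompose it along cut nodes and use it as an extended formulation for the dominating set polytope of cacti. In the natural variables, that polytope was studied through compositions in [6, 7], and it is known to have facets with large coefficients. We take the use of arcs and of cut nodes from these works. On a single cycle, the arc model is a packing problem with a circular ones matrix. We handle it with the slicing method of Bartholdi, Orlin and Ratliff [5] and of Eisenbrand *et al.* [8], and the pieces we place on cycles are clique family inequalities in the sense of Oriolo [11].

In this paper we obtain the following results in the edge variables.

- For every cactus, $SFP(G)$ is described by nonnegativity and a finite family of *tiling inequalities*. For nonnegative integer weights, the maximum weight of a star forest equals the minimum cost of a tiling covering the weights (Theorem 3.3).
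- Call a cactus *spaced* if each edge on a cycle has an end-node of degree two. For spaced cacti, tilings with at most one cycle piece per cycle and at most two star pieces per node suffice. The resulting system is totally dual integral (TDI) and has coefficients at most 6 (Theorem 4.2). For trees it reduces to the M-tree system, which is therefore TDI.
- Any positive integers $N_1,\dots,N_k$ occur, together with 1, as coefficients of an integral facet-defining inequality for a cactus with $O(k+\sum_i\log N_i)$ nodes (Theorem 5.3). So the exponential multiplicities allowed in the first result cannot be avoided.

Section 2 defines the tiling inequalities. Sections 3, 4 and 5 prove the three results in this order.

We end this section with some notation. Let $A=A(G)$ contain the two arcs $(u,v)$ and $(v,u)$ for each edge $uv$. The incidence vector of a set $S$ is $\chi^S$, the all-ones vector is $\mathbf 1$, and $x(S)=\sum_{j\in S}x_j$. A system of inequalities is *TDI* if, for every integer objective with a finite maximum, the dual linear program has an integer optimal solution.

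## 2. Basic properties of $SFP(G)$ and tiling inequalities

In this section $G$ is an arbitrary graph.

### 2.1. Basic properties

The polytope $SFP(G)$ is full dimensional, and every facet other than those given by $x_e\ge0$ is defined by an inequality with nonnegative coefficients [1, Theorems 2.2 and 2.3].

An *oriented star forest* is a set $D\subseteq A$ such that the tail of each arc of $D$ is incident with no other arc of $D$. The edges underlying $D$ form a star forest. Conversely, every star forest arises in this way, by directing its edges towards the centers. Edge weights are given to both corresponding arcs, and $V(D)$ denotes the set of nodes covered by $D$.

### 2.2. Tiling inequalities

For a cycle $C$ and $U\subseteq V(C)$, let $O(C,U)$ be the set of arcs outside $A(C)$ whose tail is in $U$.

**Definition 2.1 (Tile).** A *tile* consists of a vector $h\in\mathbb Z_+^A$, a set of nodes called its *hubs*, and a *cost*. There are four kinds. In the last three, called *cycle tiles on $C$*, $C$ is a cycle of length $\ell$. Unspecified entries of $h$ are zero.

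1. The *star tile* $\mathrm{St}(v,u)$, for an edge $uv$, has $h=1$ on $(u,v)$ and on all arcs leaving $v$. Its hub is $v$ and its cost is 1.
2. The *ring tile* has $h=1$ on $A(C)$. It has no hub, and its cost is $\lfloor 2\ell/3\rfloor$.
3. The *heavy tile*, defined for $\ell\equiv2\pmod 3$, has $h=2$ on $A(C)$ and $h=1$ on $O(C,V(C))$. All nodes of $C$ are hubs, and its cost is $2\lfloor 2\ell/3\rfloor$.
4. An *odd tile* $(S,\sigma)$ is given by a set $S\subseteq V(C)$ of odd size, in which each node $v$ points to one of its neighbors $\sigma(v)$ on $C$, and no two nodes point to each other. Its hubs are the nodes of $U=V(C)\setminus S$, and its cost is $\ell-(|S|+1)/2$. It has $h=1$ on $O(C,U)$ and on $A(C)$, except that $h(\sigma(v),v)=0$ whenever both $v$ and $\sigma(v)$ are in $S$.

**Definition 2.2 (Tiling inequality).** A *tiling* $\mathcal T$ is a finite multiset of tiles. Let $h_{\mathcal T}$ be the sum of their vectors and $b_{\mathcal T}$ the sum of their costs. The associated *tiling inequality* is
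$$\sum_{uv\in E}a_{\mathcal T}(uv)\,x_{uv}\le b_{\mathcal T},\qquad\text{where } a_{\mathcal T}(uv)=\min\{h_{\mathcal T}(u,v),\,h_{\mathcal T}(v,u)\}.\tag{2.1}$$

Every tile has cost at least 1, so there are finitely many tilings of any given cost.

**Proposition 2.3.** *The tiling inequalities are valid for $SFP(G)$.*

*Proof.* It suffices to show that $h(D)$ is at most the cost, for every tile and every oriented star forest $D$. This is immediate for star tiles.

Consider the $2\ell$ star tiles $\mathrm{St}(v,u)$ with $uv\in E(C)$. Each arc of $A(C)$ lies in three of them, and each arc of $O(C,V(C))$ in at least two. If $D$ contains $p$ arcs of the first set and $q$ of the second, then $3p+2q\le2\ell$. Hence $p\le k:=\lfloor2\ell/3\rfloor$, which settles the ring tile.

For the heavy tile, $2\ell=3k+1$. If $p+q\le k$, then $2p+q\le2k$. Otherwise $2p+q\le 3k+1-(p+q)\le 2k$.

For an odd tile, discard the star tiles $\mathrm{St}(v,\sigma(v))$, $v\in S$. An arc $(u,v)$ of $C$ lies in fewer than two of the remaining ones exactly when $u\in S$ and $\sigma(v)=u$. The arcs of $O(C,U)$ still lie in at least two. Thus $2h(D)\le2\ell-|S|$, and the right-hand side is odd. □

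For example, an M-tree inequality in a tree comes from the tiles $\mathrm{St}(v,v')$, where $vv'$ runs over the pendant edges and $v'$ is the leaf. A ring tile gives the cycle inequality of [1]. If a path $vv'v''$ is attached at each node $v$ of a 5-cycle $C$, the heavy tile and the five tiles $\mathrm{St}(v',v'')$ give $2x(E(C))+x(E\setminus E(C))\le11$.

## 3. Complete description of $SFP(G)$ in cacti

We prove a covering theorem with weights on arcs and on nodes, first for a cycle and then for a cactus.

### 3.1. A single cycle

Let $C$ be a cycle with nodes $0,\dots,\ell-1$, taken modulo $\ell$. Put $p_i=(i,i+1)$ and $q_i=(i+1,i)$, and introduce a symbol $r_i$ for each node. These $3\ell$ *items* form a set $X$, which we order cyclically as
$$r_0,\ p_0,\ q_0,\ r_1,\ p_1,\ q_1,\ \dots$$
The *trace* of a tile of $C$ is the vector in $\mathbb Z^X$ that agrees with $h$ on the arcs, and has value 1 at $r_i$ if $i$ is a hub and 0 otherwise. The traces of $\mathrm{St}(i,i-1)$ and $\mathrm{St}(i,i+1)$ are the incidence vectors of the *cliques*
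$$L_i=\{p_{i-1},q_{i-1},r_i,p_i\},\qquad R_i=\{q_{i-1},r_i,p_i,q_i\}.$$
Each clique consists of four consecutive items.

A *packing* is a set of items meeting each clique at most once. Equivalently, it is an oriented star forest $D$ of $C$ together with some items $r_i$ with $i\notin V(D)$. Let $\alpha(c)$ be the maximum weight of a packing for $c\in\mathbb Z^X$.

For an odd tile, let $Q$ be the set of $2\ell-|S|$ cliques retained in the proof of Proposition 2.3. Every item lies in at least one member of $Q$. The trace of the tile is the incidence vector of the items lying in at least two.

**Lemma 3.1.** *For every $c\in\mathbb Z^X$, there is a tiling of $C$ of cost at most $\alpha(c)$ whose traces add up to at least $c$.*

*Proof.* We use induction on $\alpha=\alpha(c)$. If $\alpha=0$, then $c\le0$ and the empty tiling works. Let $\alpha\ge1$. If a clique $K$ meets every optimal packing, then $\alpha(c-\chi^K)\le\alpha-1$, and we add the star tile of $K$ to a tiling for $c-\chi^K$. So we assume that

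$$\text{no clique meets every optimal packing.}\tag{3.1}$$

*Certificates.* Write the constraints $x(K)\le1$ for the cliques and $-x_j\le0$ for the items as $Mx\le\beta$. Let $x^*$ maximize $c^tx$ over this system. Then $c^tx^*>\alpha$. Indeed, otherwise some clique has a positive optimal dual multiplier, and complementary slackness contradicts (3.1).

Following [5, 8], form a digraph whose nodes are the gaps between consecutive items, with one arc for each row of $M$. The arc of a clique goes from the gap before its first item to the gap after its last item. The arc of an item goes from the gap after it to the gap before it. For a vector $y$ indexed by the rows, the difference between two consecutive entries of $y^tM$ is the net outflow of $y$ at the gap between them. In particular, $y^tM$ is a multiple of $\mathbf 1^t$ if and only if $y$ is a circulation.

For an integer $\kappa$ with $0\le\kappa\le\ell$, consider the dual pair
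$$\max\{c^tx: Mx\le\beta,\ \mathbf 1^tx=\kappa\}=\min\{\beta^ty+\kappa\lambda:\ y\ge0,\ M^ty+\lambda\mathbf 1=c\}.$$
The primal is feasible, since any $\kappa$ of the items $r_i$ form a packing. In terms of the partial sums of $x$, its constraints are difference constraints with integer right-hand sides. It therefore has an integer optimum, and its value is at most $\alpha$. The dual constraints say that $y$ is a flow with prescribed integer net outflows, and they determine $\lambda$ from $y$. So the dual has an integer optimum as well. Call an integer dual solution $(y,\lambda)$ with $\beta^ty+\kappa\lambda\le\alpha$ a *$\kappa$-certificate*.

Adding all clique constraints gives $\mathbf 1^tx^*\le\ell$. By the above, $\mathbf 1^tx^*$ is not an integer. Put $k=\lfloor\mathbf 1^tx^*\rfloor$. Every dual solution satisfies $\alpha<c^tx^*\le\beta^ty+\lambda\mathbf 1^tx^*$. Hence $\lambda>0$ in every $k$-certificate, and $\lambda<0$ in every $(k+1)$-certificate. Moreover,

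$$\text{no clique has a positive multiplier in both a $k$-certificate and a $(k+1)$-certificate.}\tag{3.2}$$

Indeed, let $K$ be such a clique and let $P$ be a packing that misses it. Each of the two certificates gives $c(P)\le\beta^ty-1+\lambda|P|$. Using the first if $|P|\le k$ and the second otherwise, we get $c(P)\le\alpha-1$. This contradicts (3.1).

*Decomposition.* Choose a $k$-certificate $(y,\lambda)$ and a $(k+1)$-certificate $(y',-\mu)$ with $\|y'-y\|_1$ minimum. Then $M^t(y'-y)=(\lambda+\mu)\mathbf 1$, so $y'-y$ is a nonzero integer circulation. Write it as a sum of signed incidence vectors $g$ of simple cycles, each agreeing in sign with $y'-y$. For each of them define
$$M^tg=\omega_g\mathbf 1,\qquad \mu_g=\beta^tg-k\omega_g,\qquad\lambda_g=(k+1)\omega_g-\beta^tg.$$
If $\mu_g\le0$, then $(y+g,\lambda-\omega_g)$ is a $k$-certificate closer to $y'$. If $\lambda_g\le0$, then $(y'-g,-\mu+\omega_g)$ is a $(k+1)$-certificate closer to $y$. Hence $\lambda_g,\mu_g\ge1$, and so $\omega_g=\lambda_g+\mu_g\ge2$ and $\beta^tg\ge1$. In particular, each $g$ traverses some clique arc forwards.

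We show that $y$ vanishes on the cliques, by an exchange adapted from [8]. Otherwise, by (3.2), some $g$ traverses a clique arc backwards. Then $g$ contains a backward clique arc $K$, followed by a path of item arcs, followed by a forward clique arc $K'$. The path goes from the gap before $K$ to the gap before $K'$, and we have $y_K\ge1$ and $y'_{K'}\ge1$.

Suppose that the path follows the cyclic order. It then traverses its arcs backwards, so $y_j\ge1$ for all $j\in K\setminus K'$. Decrease $y$ by one on $K$ and on the items of $K\setminus K'$, and increase it by one on $K'$ and on the items of $K'\setminus K$. The result is a $k$-certificate using $K'$, contrary to (3.2). If the path runs in the other direction, then $y'_j\ge1$ on $K'\setminus K$, and we replace $K'$ by $K$ in $y'$ in the same way.

Thus $\beta^ty=0$ and $k\lambda\le\alpha$. Equality holds here. Otherwise we could increase $y$ by one on a clique used by $y'$ and on its four items, again contradicting (3.2). It follows that
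$$\sum_g\lambda_g=(k+1)(\lambda+\mu)-\beta^ty'\ \ge\ (k+1)\lambda-\alpha=\lambda.$$
Choose integers $0\le\theta_g\le\lambda_g$ with sum $\lambda$, and let $J_g$ be the set of items $j$ with $g_j=-1$. Since $c_j=\lambda-y_j$ for every item,
$$c\le\lambda\mathbf 1-\sum_g\chi^{J_g}\le\sum_{g:\ \theta_g>0}\bigl(\theta_g\mathbf 1-\chi^{J_g}\bigr).$$
It remains to show that each term of the last sum is the trace of a tile of cost $\theta_gk$. The total cost is then $\lambda k=\alpha$.

*Identification of the tiles.* Let $Q$ be the set of cliques of $g$, all of which are traversed forwards. Then $|Q|=k\omega_g+\mu_g$, and item $j$ lies in $\omega_g+g_j\ge\omega_g-1$ members of $Q$. As $r_i$ lies in only two cliques, $\omega_g\le3$.

If $\omega_g=3$, then $Q$ contains all cliques, $J_g=\{r_0,\dots,r_{\ell-1}\}$, and $2\ell=3k+\mu_g$. For $\theta_g=1$ we get the ring tile. For $\theta_g=2$ we have $\mu_g=1$, so $\ell\equiv2\pmod3$, and we get the heavy tile.

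If $\omega_g=2$, then $\theta_g=1$ and $|Q|=2k+1$, and $Q$ contains at least one of $L_i,R_i$ for every $i$. Let $i$ point to $i-1$ if $L_i\notin Q$, and to $i+1$ if $R_i\notin Q$. The number of pointing nodes is $2\ell-2k-1$. If $i$ and $i+1$ pointed to each other, $g$ would contain the arcs of $L_i$, $R_{i+1}$, $p_i$ and $q_i$. All four are incident with the gap between $p_i$ and $q_i$, which is impossible in a simple cycle. So we have an odd tile of cost $k$, and its trace is $\mathbf 1-\chi^{J_g}$. □

### 3.2. Composition at cut nodes

Given a root $v$, we say that an oriented star forest is of *class 0* if it does not cover $v$, and of *class 1* if none of its arcs leaves $v$. Every oriented star forest is of *class 2*. The three classes are nested.

**Proposition 3.2.** *Let $G$ be a cactus, let $c\in\mathbb Z^A$ and $\rho\in\mathbb Z_+^V$, and let $\nu$ be the maximum of $c(D)+\rho(V\setminus V(D))$ over all oriented star forests $D$. There is a tiling $\mathcal T$ with $b_{\mathcal T}\le\nu$ and $h_{\mathcal T}\ge c$ in which every node $v$ is a hub of at least $\rho(v)$ tiles.*

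*Proof.* We use induction on the number of blocks. If $G$ is an edge $uv$, take $\rho(u)$ copies of $\mathrm{St}(u,v)$ and $\nu-\rho(u)$ copies of $\mathrm{St}(v,u)$. If $G$ is a cycle, apply Lemma 3.1 with weight $\rho(i)$ on $r_i$.

Otherwise $G$ is the union of two smaller cacti $G'$ and $G''$ that share one node $v$. Let $\nu'_j$ be the optimum in $G'$ over class $j$ at $v$, with the weight $\rho(v)$ ignored. Define $\nu''_j$ likewise. Combining solutions of the two sides gives
$$\nu\ge\max\{\nu'_1+\nu''_1,\ \ \nu'_2+\nu''_0,\ \ \nu'_0+\nu''_2,\ \ \nu'_0+\nu''_0+\rho(v)\}.$$
Choose integers $N'\ge\nu'_1$ and $N''\ge\nu''_1$ with sum $\nu$. Put $\rho'=N'-\nu'_0\ge0$ and $\rho''=N''-\nu''_0\ge0$.

In $G'$, give $v$ the weight $\rho'$ and subtract $\rho''$ from the weight of every arc leaving $v$. The new optimum is at most
$$\max\{\nu'_0+\rho',\ \nu'_1,\ \nu'_2-\rho''\}\le N'.$$
Induction gives a tiling of $G'$ of cost at most $N'$ for these weights. Symmetrically, we get a tiling of $G''$ of cost at most $N''$.

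Regard all these tiles as tiles of $G$. A tile from $G''$ with hub $v$ now has value 1 on every arc of $G'$ leaving $v$. There are at least $\rho''$ such tiles, so they make up for the amount subtracted in $G'$. The same holds with the two sides exchanged. Finally, $v$ is a hub of at least $\rho'+\rho''=\nu-\nu'_0-\nu''_0\ge\rho(v)$ tiles. □

### 3.3. The description

**Theorem 3.3.** *There is an absolute constant $\gamma$ such that the following holds for every cactus $G$.*

(i) *For every $w\in\mathbb Z_+^E$, the maximum weight of a star forest equals $\min\{b_{\mathcal T}: a_{\mathcal T}\ge w\}$.*

(ii) *Let $a^tx\le b$ define a facet of $SFP(G)$ other than those given by $x_e\ge0$, and let the entries of $a$ be coprime integers. Then $a=a_{\mathcal T}$ and $b=b_{\mathcal T}\le\gamma^m$ for some tiling $\mathcal T$.*

*Consequently, $SFP(G)$ is completely described by the nonnegativity inequalities and the tiling inequalities of cost at most $\gamma^m$.*

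*Proof.* Statement (i) follows from Proposition 2.3 and from Proposition 3.2 with $c(u,v)=w_{uv}$ and $\rho=0$.

For (ii), recall that $a\ge0$. By (i) there is a tiling with $a_{\mathcal T}\ge a$ and $b_{\mathcal T}=b$. If $a_{\mathcal T}(e)>a_e$, then no star forest on the facet contains $e$, so the facet is that of $x_e\ge0$. Hence $a_{\mathcal T}=a$.

To bound $b$, we use the fact that the maximum weight $\nu(w)$ of a star forest is computed, for all $w\in\mathbb R^E$, by one fixed sequence of $O(m)$ binary additions and maxima, starting from the $w_e$ and 0 (compare [10]). Indeed, keep the optima $\nu_0,\nu_1,\nu_2$ of the three classes for rooted subcacti. Two cacti glued at their roots are combined by
$$\nu_0=\nu'_0+\nu''_0,\qquad\nu_1=\nu'_1+\nu''_1,\qquad\nu_2=\max\{\nu'_1+\nu''_1,\ \nu'_2+\nu''_0,\ \nu'_0+\nu''_2\}.$$
A block with cacti hanging from its non-root nodes is scanned edge by edge. We record only the states of its first and current edges, each being absent or directed in one of two ways. A hanging cactus contributes $\nu_0$ if an arc of the block leaves its root, $\nu_1$ if arcs of the block only enter it, and $\nu_2$ otherwise.

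Introduce one unknown for each $w_e$ and each operation. For an addition, write the equation that defines it. For a maximum, equate its result with each argument that attains the maximum when $w=a$. Let $Z$ be the solution space of this homogeneous system. It contains the vector $\xi^a$ of the values computed from the input $a$.

Let $\xi\in Z$ have input part $w$ and output $\xi_{\rm out}$. For all small $\varepsilon$ of either sign, $\xi^a+\varepsilon\xi$ is the computation on input $a+\varepsilon w$. Hence $\nu(a+\varepsilon w)=b+\varepsilon\xi_{\rm out}$, and every star forest $F$ on the facet satisfies $w(F)=\xi_{\rm out}$. So $w$ is a multiple of $a$. Since $w$ determines $\xi$, we get $\dim Z=1$.

The system has $O(m)$ unknowns and integer rows of Euclidean norm at most 3. By Cramer's rule and Hadamard's inequality, $Z$ contains a nonzero integer vector with entries of absolute value at most $3^{O(m)}$. As the entries of $a$ are coprime, this vector is an integer multiple of $\xi^a$. Thus $b\le3^{O(m)}$. □

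Taking $w=\mathbf 1$ gives a min–max formula for domination.

**Corollary 3.4.** *The domination number of a cactus with $n\ge 2$ nodes equals $n$ minus the minimum cost of a tiling $\mathcal T$ with $h_{\mathcal T}\ge\mathbf 1$.*

## 4. Polyhedral results on spaced cacti

A node is *plain* if it has degree two and lies on a cycle. A cactus is thus spaced when every edge on a cycle has a plain end-node. Trees and cycles are spaced, and any cactus becomes spaced when each of its cycle edges is subdivided.

A tiling is *simple* if it satisfies the following conditions:

- each cycle carries at most one cycle tile;
- each node that is not plain is a hub of at most one tile;
- each plain node is the hub of at most two star tiles.

Its coefficients are at most 6. Indeed, an arc receives at most 2 from a cycle tile on its own block, and at most 2 from the other tiles at each of its ends.

We first rule out two configurations. Two odd tiles $(S_1,\sigma_1)$ and $(S_2,\sigma_2)$ on a cycle $C$ *clash* if one of the following holds:

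**C1:** for some edge $uv$ of $C$, $\sigma_1(u)=v\in S_1$ and $\sigma_2(v)=u\in S_2$;

**C2:** for some path $uvz$ of $C$, $\sigma_1(u)=v$, $\sigma_1(v)=z$, $\sigma_2(z)=v$ and $\sigma_2(v)=u$.

**Lemma 4.1.** *In a tiling of a cactus, two clashing odd tiles can be replaced by tiles that include a star tile, without increasing the cost or decreasing any entry of $h_{\mathcal T}$.*

*Proof.* Consider an odd tile with trace $\varphi$, cost $k$ and clique set $Q$, so that $|Q|=2k+1$. A *defect* of a packing $P$ is a member of $Q$ missed by $P$, or an item of $P$ on which $\varphi$ vanishes. Counting incidences between $P$ and $Q$ shows that $2\varphi(P)$ plus the number of defects is at most $2k+1$. So a *tight* packing, one with $\varphi(P)=k$, has at most one defect.

Let the two tiles have traces $\varphi_1,\varphi_2$, costs $k_1,k_2$ and clique sets $Q_1,Q_2$. Number $C$ so that $u=0$ and $v=1$. In both cases $\sigma_1(0)=1$, $\sigma_1(1)=2$ and $\sigma_2(1)=0$. Hence
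$$L_1,L_2\in Q_1,\qquad R_1\in Q_2,\qquad\varphi_1(q_0)=\varphi_1(r_1)=\varphi_2(r_1)=0.$$
Let $P$ be tight for both tiles.

In case C1 we have $\varphi_2(p_0)=0$, and we claim that $P$ meets $L_2$. Otherwise $L_2$ is its only defect for the first tile. So $P$ avoids $q_0$ and $r_1$ and meets $L_1$, which forces $p_0\in P$. But $P$ also misses $R_1=\{q_0,r_1,p_1,q_1\}$. This gives two defects for the second tile.

In case C2 we have $R_2\in Q_2$ and $\varphi_2(p_1)=0$, and we claim that $P$ meets $R_2$. Otherwise $R_2$ is its only defect for the second tile. So $P$ avoids $r_1$ and $p_1$ and meets $R_1$, which forces $q_0\in P$. But $P$ also misses $L_2=\{p_1,q_1,r_2,p_2\}$. This gives two defects for the first tile.

In each case some clique $K$ meets all packings that are tight for both tiles. Hence $\alpha(\varphi_1+\varphi_2-\chi^K)\le k_1+k_2-1$. Apply Lemma 3.1 to this vector and add the star tile of $K$. The new traces add up to at least $\varphi_1+\varphi_2$. The entries at the items $r_i$ take care of the arcs that leave $C$. □

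**Theorem 4.2.** *If $G$ is a spaced cactus, the nonnegativity inequalities and the inequalities of the simple tilings completely describe $SFP(G)$, and they form a TDI system.*

*Proof.* Let $w\in\mathbb Z^E_+$. Among the tilings attaining the minimum in Theorem 3.3(i), choose $\mathcal T$ with the most star tiles. By Lemma 4.1, no two of its tiles clash. We will partition $\mathcal T$ into simple tilings $\mathcal T_j$ with $\sum_ja_{\mathcal T_j}\ge w$. This gives an integer dual solution whose value is the maximum weight of a star forest. Negative entries of an objective can be replaced by zero, so both assertions follow.

*Links.* An arc $(u,v)$ is *loose* for a tile if $h(u,v)>h(v,u)$, in which case these values are 1 and 0. The loose arcs of $\mathrm{St}(v,u)$ are the arcs leaving $v$ other than $(v,u)$. The loose arcs of a cycle tile on $C$ are the arcs outside $A(C)$ leaving its hubs and, for an odd tile, the arcs $(v,\sigma(v))$ with $\sigma(v)\in S$.

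For each edge $uv$, form as many disjoint pairs as possible, each made of a tile with $(u,v)$ loose and a tile with $(v,u)$ loose. We call these pairs *links on $uv$*. Then $a_{\mathcal T}(uv)$ is the number of links on $uv$ plus the sum of $\min\{h(u,v),h(v,u)\}$ over all tiles. So the connected components $\mathcal T_j$ of the graph of tiles and links satisfy $\sum_ja_{\mathcal T_j}\ge a_{\mathcal T}\ge w$. From now on we fix one component and show that it is simple.

*Clusters.* A tile *touches* a block $B$ if it is a cycle tile on $B$ or has a hub in $B$. A tile that touches $B$ without being a cycle tile on $B$ has exactly one hub in $B$, and we say that it is *pinned* at that node. Its loose arcs in $B$ leave that node. A tile pinned at a plain node is a star tile with only one loose arc.

A *$B$-cluster* is a connected component of the graph formed by the tiles touching $B$ and the links on edges of $B$. We claim that every $B$-cluster satisfies the three conditions of simplicity at $B$ and at the nodes of $B$.

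If $B$ is a bridge, a cluster is a single tile or two tiles pinned at different ends. Now let $B$ be a cycle. Two pinned tiles linked on $B$ are pinned at adjacent nodes. One of these nodes is plain, so the tile there has no other link. Hence a cluster without a cycle tile on $B$ has at most three tiles, pinned at distinct nodes. A ring or heavy tile on $B$ has no loose arc in $B$, so it forms a cluster by itself.

Finally, let the cluster contain an odd tile $T=(S,\sigma)$ on $B$. Consider a link of $T$ at a loose arc $(u,v)$ of $B$. Then $v=\sigma(u)\in S$, and $z=\sigma(v)$ is the other neighbor of $v$ on $B$. Since C1 is excluded, the partner of $T$ is pinned at $v$. Call it a *first* tile.

If this first tile has another link on $B$, that link is on $vz$. Then $v$ is not plain, so $z$ is plain. The new partner has $(z,v)$ loose. It cannot be an odd tile $(S_2,\sigma_2)$ on $B$, because then $\sigma_2(z)=v$ and $\sigma_2(v)=u$, which is C2. So it is pinned at $z$ and has no further link. Call it a *second* tile.

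The cluster consists of $T$ and its first and second tiles. A node of $S$ carries at most one first tile. A node of $B$ outside $S$ is a hub of $T$ and carries no first tile. Second tiles occur only at plain nodes, with at most one for each neighbor pointing to that node. At most one neighbor points to a node of $S$. The claim follows.

*From clusters to the component.* Form a bipartite graph $\Xi$ as follows. On one side are the clusters of all blocks. On the other side are the pairs $(T,v)$, where $v$ is a hub of $T$ that is not plain. Join $(T,v)$ to the $B$-cluster of $T$ for each block $B$ containing $v$.

The graph $\Xi$ is connected. Indeed, linked tiles share a cluster, and the clusters containing a given tile $T$ are connected through the pairs $(T,v)$, because cut nodes are not plain.

Send each $B$-cluster to $B$ and each pair $(T,v)$ to $v$. This is a homomorphism from $\Xi$ to the incidence graph of the blocks and the non-plain nodes of $G$, which is a tree. By the claim, it is injective on the neighbors of every vertex of $\Xi$. So a path of $\Xi$ is sent to a walk that never backtracks, and such a walk in a tree has distinct ends. The homomorphism is therefore injective. Hence each block has at most one cluster, and each non-plain node is a hub of at most one tile. Together with the claim, this shows that the component is simple. □

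For trees we recover Theorem 3.5 of [1] in a stronger form.

**Corollary 4.3.** *If $G$ is a tree, the M-tree and nonnegativity inequalities form a TDI description of $SFP(G)$.*

*Proof.* A component in the preceding proof consists of tiles $\mathrm{St}(v,v')$ whose hubs $v$ are distinct and induce a subtree. The tile $\mathrm{St}(v,v')$ has no loose arc on $vv'$, so it is alone in the unique cluster of this bridge. Hence $v'$ is not a hub. The inequality of the component is thus that of the M-tree formed by the subtree and the edges $vv'$. □

## 5. Facets with prescribed coefficients

We now show that simple tilings do not suffice for all cacti.

A *branch* is a rooted cactus $H$ with weights $w\in\mathbb Z_+^{E(H)}$. For $j=0,1,2$, let $\nu_j$ be the maximum weight of an oriented star forest of class $j$, and let $\mathcal D_j$ be the set of those attaining it. The *type* of the branch is
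$$(s,t)=(\nu_1-\nu_0,\ \nu_2-\nu_1).$$
The branch is *rigid* if every vector in $\mathbb R^{E(H)}$ that has constant weight on each of $\mathcal D_0,\mathcal D_1,\mathcal D_2$ is a multiple of $w$. A single edge of weight 1 is a rigid branch of type $(1,0)$.

Our construction uses a 7-cycle $C$, with the notation of Section 3.1. Take the odd tile with
$$S=\{1,2,4,5,6\},\qquad\sigma(1)=0,\quad\sigma(2)=\sigma(4)=3,\quad\sigma(5)=6,\quad\sigma(6)=0.$$
Its cost is 4, and its clique set is $Q=\{L_0,R_0,R_1,L_2,L_3,R_3,R_4,L_5,L_6\}$. We restrict all vectors to the set $Y=A(C)\cup\{r_0,r_3\}$ of 16 items. The trace $\varphi$ of the tile is 1 on $Y$, except that $\varphi(q_5)=0$.

**Lemma 5.1.** *Let $K\in\{R_0,R_1,R_4\}$, and let $\mathcal P$ be the set of packings $P\subseteq Y$ that meet $K$ and satisfy $\varphi(P)=4$. Every vector of $\mathbb R^Y$ with constant weight on $\mathcal P$ is a linear combination of $\varphi$ and $\chi^K$. Moreover, for $i\in\{0,3\}$, some member of $\mathcal P$ contains $r_i$, some member contains an arc leaving $i$, and some member contains neither.*

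*Proof.* In the cyclic sequence
$$r_0,\ q_0,\ p_1,\ p_2,\ r_3,\ q_3,\ p_4,\ p_5,\ p_6,$$
two items lie in a common clique exactly when they are consecutive. Each member of $Q$ contains exactly one consecutive pair and no other item of the sequence. So the sequence contains nine packings of size four, each missing a different member of $Q$, and their incidence vectors are linearly independent. Eight of them belong to $\mathcal P$. Every item of the sequence lies in some of these eight and is absent from others.

We obtain seven more members of $\mathcal P$, each by applying one of the following changes to a suitable one of the eight:

- replace $p_1$ by $q_1$;
- replace $p_4$ by $q_4$;
- replace $r_0$ by $q_6$;
- replace $r_3$ by $q_2$;
- replace $r_0$ by $p_0$, and also $p_1$ by $q_1$ if $p_1$ is present;
- replace $r_3$ by $p_3$, and also $p_4$ by $q_4$ if $p_4$ is present;
- add $q_5$ to the packing that misses $L_6$.

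Each replacement preserves the members of $Q$ that are met. Each new packing contains an item that occurs in none of the earlier ones. So $\mathcal P$ contains 15 affinely independent points of $\mathbb R^{16}$, and the vectors with constant weight on it form a space of dimension at most 2. This space contains $\varphi$ and $\chi^K$. The last assertion can be read off the list. □

**Lemma 5.2.** *From a rigid branch of type $(s,t)$ one can obtain, by adding 11 nodes, a rigid branch of type $(2t,s)$ and one of type $(t,s+t)$. If $s\ge t$, one can also obtain one of type $(t,s)$.*

*Proof.* Let $H$ be the given branch. Identify its root with node 3 of $C$, attach a pendant edge at each of the nodes $1,2,4,5,6$, and take 0 as the new root. Choose $K$ and numbers $\pi_0,\dots,\pi_6\ge0$ according to the table, and put $\psi=\varphi+\chi^K$.

| $K$ | numbers $\pi_i$ | $(s',t'):=(t\psi(r_0),\ \pi_0)$ |
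|---|---|---|
| $R_0$ | $\pi_6=s+t$, the others equal $s$ | $(2t,\ s)$ |
| $R_1$ | $\pi_6=\pi_0=s+t$, the others equal $s$ | $(t,\ s+t)$ |
| $R_4$ | $\pi_4=\pi_5=s-t$, the others equal $s$ | $(t,\ s)$ |

In each case $\pi_3=s$, $\psi(r_3)=1$, and $\pi_i+t\psi(p_i)=\pi_{i+1}+t\psi(q_i)$ for all $i$. Give this common value as weight to the edge $\{i,i+1\}$. Give weight $\pi_i$ to the pendant edge at $i$.

*The type.* Let $D$ be an oriented star forest of class $j$ in the new branch. Form a packing $P\subseteq Y$ from the arcs of $D$ on $C$, adding $r_0$ if $j=0$, and adding $r_3$ if $D$ has an arc of $H$ leaving 3. Write $[\cdot]$ for the indicator of a statement.

The pendant edge at $i$ contributes at most $\pi_i[\text{no arc of $P$ leaves }i]$ to $w(D)$. The branch $H$ contributes at most
$$\nu_0+s[\text{no arc of $P$ leaves }3]+t[r_3\in P].$$
With $N=\nu_0+\pi_1+\dots+\pi_6$, we obtain
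$$w(D)\le N+t\psi(P)-s'[r_0\in P]+t'[\text{an arc of $P$ leaves }0].\tag{5.1}$$
Since $\psi(P)\le5$, the optima of the three classes are at most $N+5t-s'$, $N+5t$ and $N+5t+t'$.

Conversely, any $P\in\mathcal P$ can be *completed* as follows. Take its arcs. Add the pendant arc into $i\in\{1,2,4,5,6\}$ whenever no arc of $P$ leaves $i$. Then add an arbitrary member of $\mathcal D_2$ if $r_3\in P$, of $\mathcal D_0$ if an arc of $P$ leaves 3, and of $\mathcal D_1$ otherwise.

A completion satisfies (5.1) with equality, and $\psi(P)=5$. So it is optimal in class 0 if $r_0\in P$, in class 2 if an arc of $P$ leaves 0, and in class 1 otherwise. All three cases occur by Lemma 5.1. Hence the new type is $(s',t')$.

*Rigidity.* Let $\tilde w$ have constant weight $\tilde\nu_j$ on the optimal solutions of class $j$ in the new branch, for $j=0,1,2$. By varying the part of a completion that lies in $H$, we see from Lemma 5.1 that $\tilde w$ is constant on each of $\mathcal D_0,\mathcal D_1,\mathcal D_2$. As $H$ is rigid, we may subtract a multiple of $w$ and assume that $\tilde w$ vanishes on $H$. We must show that $\tilde w=0$.

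Let $\tilde\pi_i$ be the value of $\tilde w$ on the pendant edge at $i$, and put $\tilde\pi_3=0$ and $\tilde\pi_0=\tilde\nu_2-\tilde\nu_1$. Define $f\in\mathbb R^Y$ by
$$f(i,i')=\tilde w_{ii'}-\tilde\pi_i\ \text{ for }(i,i')\in A(C),\qquad f(r_0)=\tilde\nu_1-\tilde\nu_0,\qquad f(r_3)=0.$$
Evaluating $\tilde w$ on a completion of $P$ gives $f(P)=\tilde\nu_1-(\tilde\pi_1+\dots+\tilde\pi_6)$ for every $P\in\mathcal P$. By Lemma 5.1, $f=\xi\varphi+\eta\chi^K$ for some $\xi$ and $\eta$.

The sum $\sum_i(f(p_i)-f(q_i))$ telescopes to 0, and it also equals $\xi-\eta$. Moreover $\xi=f(r_3)=0$. Hence $f=0$. This means that the value of $\tilde w$ on $\{i,i+1\}$ equals both $\tilde\pi_i$ and $\tilde\pi_{i+1}$, for all $i$. Since $\tilde\pi_3=0$, we get $\tilde w=0$. □

**Theorem 5.3.** *For any positive integers $N_1,\dots,N_k$, there is a cactus $G$ with $2+\sum_i\bigl(2+22\lceil\log_2N_i\rceil\bigr)$ nodes and a facet-defining inequality of $SFP(G)$ with integer coefficients, whose coefficients on the edges at one node are $1,N_1,\dots,N_k$.*

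*Proof.* Lemma 5.2 turns type $(1,N)$ into $(2N,1)$. It then turns the latter into $(1,2N+1)$ or, if $N\ge1$, into $(1,2N)$. Start from a single edge and follow the binary digits of $N_i-1$. This gives a rigid branch $H_i$ of type $(1,N_i-1)$ with $2+22\lceil\log_2N_i\rceil$ nodes. Denote its root by $v_i$, its optima by $\nu^i_j$, and its optimal families by $\mathcal D^i_j$.

Take these branches disjoint. Add two nodes $o$ and $o'$, an edge $oo'$ of weight 1, and edges $ov_i$ of weight $N_i$. Let $w$ be the resulting weight vector and let $b=1+\sum_i\nu^i_2$. We have
$$N_i+\nu^i_0=\nu^i_2,\qquad N_i+\nu^i_1=\nu_2^i+1.$$
If an oriented star forest contains no arc $(o,v_i)$, the first equation shows that its weight is at most $b$. If it contains such an arc, the second equation does. So $w^tx\le b$ is valid. It is tight for the following oriented star forests:

(a) the arc $(o',o)$ with a member of $\mathcal D^i_2$ for every $i$;

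(b) the same, with the member of one $\mathcal D^i_2$ replaced by $(v_i,o)$ and a member of $\mathcal D_0^i$;

(c) the arc $(o,v_i)$, a member of $\mathcal D_1^i$, and a member of $\mathcal D_2^{j}$ for every $j\ne i$.

Let $\tilde w$ have constant weight on all of these. By rigidity, $\tilde w=\kappa_iw$ on $H_i$ for some $\kappa_i$. Comparing (a) with (b) gives $\tilde w(ov_i)=\kappa_iN_i$. Comparing (a) with (c) then gives $\tilde w(oo')=\kappa_i$. So all the $\kappa_i$ are equal, and $\tilde w$ is a multiple of $w$. As $SFP(G)$ is full dimensional, the inequality defines a facet. □

**Corollary 5.4.** *For every $j\ge0$, some cactus with $n=22j+4$ nodes has a facet in which two coefficients have ratio $2^j$. Hence the bound $\gamma^m$ in Theorem 3.3 cannot be replaced by $2^{o(m)}$.*

*Proof.* Take $k=1$ and $N_1=2^j$. A tiling inequality defining this facet has integer coefficients, so one of them is at least $2^j$. Since a single edge is a star forest, its right-hand side is at least $2^j$ too. Finally, $m=O(n)$ in a cactus. □

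## 6. Conclusions

We have described $SFP(G)$ in the edge variables for every cactus, together with an integral min–max theorem. For spaced cacti the description can be restricted to simple tilings, whose coefficients are bounded. For general cacti, facets can contain arbitrary prescribed coefficients, and the exponential bound on the cost of the tilings is optimal up to its base.

Our systems are not irredundant, and we have not characterized the tilings that define facets. It would also be interesting to determine all cacti for which simple tilings suffice, and to find the additional tiles needed for outerplanar graphs.

## References

[1] M. Aider, L. Aoudia, M. Baïou, A.R. Mahjoub and V.H. Nguyen, On the star forest polytope for trees and cycles. *RAIRO-Oper. Res.* **53** (2019) 1763–1773.

[2] L. Aoudia, V.H. Nguyen, A.R. Mahjoub and M. Aider, On the star forest polytope. Conference paper, hal-01213336 (2014).

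[3] M. Baïou and F. Barahona, On the integrality of some facility location polytopes. *SIAM J. Discrete Math.* **23** (2009) 665–679.

[4] M. Baïou and F. Barahona, The dominating set polytope via facility location. In: *ISCO 2014*, Vol. 8596 of *Lecture Notes in Computer Science* (2014) 38–49.

[5] J.J. Bartholdi, J.B. Orlin and H.D. Ratliff, Cyclic scheduling via integer programs with circular ones. *Oper. Res.* **28** (1980) 1074–1085.

[6] M. Bouchakour, T.M. Contenza, C.W. Lee and A.R. Mahjoub, On the dominating set polytope. *Eur. J. Combin.* **29** (2008) 652–661.

[7] M. Bouchakour and A.R. Mahjoub, One-node cutsets and the dominating set polytope. *Discrete Math.* **165/166** (1997) 101–123.

[8] F. Eisenbrand, G. Oriolo, G. Stauffer and P. Ventura, The stable set polytope of quasi-line graphs. *Combinatorica* **28** (2008) 45–67.

[9] C.T. Nguyen, J. Shen, M. Hou, L. Sheng, W. Miller and L. Zhang, Approximating the spanning star forest problem and its applications to genomic sequence alignment. *SIAM J. Comput.* **38** (2008) 946–962.

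[10] V.H. Nguyen, The maximum weight spanning star forest problem on cactus graphs. *Discrete Math. Algorithms Appl.* **7** (2015) 1550018.

[11] G. Oriolo, Clique family inequalities for the stable set polytope of quasi-line graphs. *Discrete Appl. Math.* **132** (2003) 185–201.
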